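\documentclass[10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\sxd}{\operatorname{sxd}}
\newcommand{\Gram}{\operatorname{Gram}}
\newcommand{\PSD}{\mathbb{S}_+}

\title{\LARGE\bf Chordal Decomposition Is Nearly Optimal\\ for Every Sparsity Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chordal decomposition replaces a sparse semidefinite constraint by equivalent constraints of order at most $k+1$, where $k$ is the treewidth of the sparsity pattern. Could a different reformulation, with any number of auxiliary variables and constraints, use much smaller blocks? Known lower bounds settle this for chordal patterns, but do not exclude blocks of order four for all planar patterns. We prove that, for every pattern, every exact reformulation needs a block of order $k/\log^{O(1)}k$. For planar patterns, and for patterns excluding any fixed minor, the bound is $\Omega(k)$. In particular, a family of patterns admits blocks of bounded order if and only if it has bounded treewidth. The proof uses constraints on cliques to run a fast Fourier transform inside an arbitrary pattern of large treewidth.
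\end{abstract}

\section{Introduction}

Semidefinite programs are a standard source of certificates in control, power systems and machine learning. Their cost depends heavily on the order of the largest semidefinite block, so one tries to exchange a large block for many small ones. For sparse constraints, the usual tool is chordal decomposition \cite{fukuda,va,zfp}. For example, Xue et al.\ \cite{xue} observe that the constraints describing a feedforward network couple only nearby neurons. The resulting matrix is supported on overlapping cliques that follow the computation, and a Lipschitz certificate splits along these cliques with no loss.

A pattern $G$ that is not chordal must first be extended to a chordal one. The best extension gives blocks of order $\tw(G)+1$, where $\tw$ denotes treewidth. This can seem wasteful. The $g\times g$ mesh has no triangle, yet it receives blocks of order $g+1$. Moreover, auxiliary variables can reduce block sizes in ways unrelated to cliques: every closed convex semialgebraic set in the plane has a description with blocks of order two \cite{scheiderer}. To the best of our knowledge, it has been open whether large treewidth forces large blocks at all.

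In this paper, we show that \emph{treewidth determines the smallest block size up to a polylogarithmic factor}. Rather than deriving cliques from a network as in \cite{xue}, we start from a pattern and build a linear feedforward network in it, with one clique constraint per neuron. We make three contributions:
\begin{itemize}
\item We show that a pattern of treewidth $k$ can simulate every pattern with $k/\log^{O(1)}k$ vertices and edges.
\item We deduce that every exact reformulation of its semidefinite cone has a block of order $k/\log^{O(1)}k$. The bound is unconditional and allows any finite number of blocks.
\item We remove the logarithms for planar patterns and for all patterns that exclude a fixed minor.
\end{itemize}

\subsection{Related Work}

The decomposition theorem is due to \cite{gt,agler}, and its uses are surveyed in \cite{va,zfp}. For neural networks it is equivalent to layerwise dissipation inequalities \cite{pauli}. These works give upper bounds on the block size.

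Fawzi \cite{fawzi} proved that the $3\times3$ semidefinite cone has no second-order cone representation. Averkov \cite{averkov} determined the block size of all dense semidefinite cones and sum-of-squares cones, and Saunderson \cite{saunderson} extended the method to other kinds of blocks. Averkov's theorem bounds the block size of a pattern from below by its clique number. The contraction argument used for the Gram dimension \cite{lv} improves this to the order of its largest clique minor. That bound is at most four on planar graphs, and $O(\sqrt n)$ on $n$-vertex graphs of bounded degree. Limits of treewidth-based methods in other models appear in \cite{marx,aboulker,faenza}. They concern running time or the total size of a formulation.

Our proof borrows several ideas. Triangular grids were used by Colin de Verdi\`ere \cite{cdv} to relate a spectral parameter to treewidth. Contracting well-connected clusters, and choosing them by a potential, comes from work on routing and grid minors \cite{andrews,ccgrid}. Playing the cut-matching game on disjoint random samples is the method of Rao and Zhou \cite{rz}. Random walks are combined with the local lemma in \cite{bfu}. Routing alone cannot give our result, since disjoint paths in a planar graph cannot cross. Our additional step is to let them cross algebraically, and to arrange that they meet only where this is possible.

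\section{Background and Problem Formulation}

This section defines the block size of a pattern and recalls the known bounds. Logarithms are to base two.

\subsection{Block Size of a Sparsity Pattern}

For a graph $G=(V,E)$, let $\PSD(G)$ be the cone of real positive semidefinite matrices $X$, indexed by $V$, with $X_{uv}=0$ whenever $u\ne v$ and $uv\notin E$.

The \emph{semidefinite extension degree} $\sxd(\mathcal K)$ of a convex cone $\mathcal K$ is the least $d\geq1$ such that
\[
\mathcal K=\pi\big((\PSD^{d_1}\times\cdots\times\PSD^{d_p})\cap L\big),
\qquad d_1,\dots,d_p\le d,
\]
for some finite $p$, affine subspace $L$ and linear map $\pi$ \cite{averkov}. Free variables and linear inequalities need only blocks of order one. Our problem is to estimate
\[
b(G):=\sxd(\PSD(G)).
\]

\subsection{Chordal Decomposition}

A graph is \emph{chordal} if it has no induced cycle of length four or more. The number $\tw(G)+1$ is the smallest clique number of a chordal supergraph of $G$.

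\begin{lemma}[\cite{gt,agler}]\label{lem:chordal}
If $G$ is chordal, then $\PSD(G)$ consists of the sums of positive semidefinite matrices supported on the maximal cliques of $G$.
\end{lemma}

Applying this to a chordal supergraph and setting the added entries to zero gives
\begin{equation}\label{eq:upper}
b(G)\le\tw(G)+1.
\end{equation}

\subsection{Lower Bounds for Dense Cones}

Let $\mathrm{SOS}_m$ be the cone of sums of squares of real univariate polynomials of degree less than $m$.

\begin{lemma}[\cite{averkov}]\label{lem:averkov}
For all $m\ge1$, we have $\sxd(\PSD^m)=\sxd(\mathrm{SOS}_m)=m$.
\end{lemma}

\section{Optimality of Chordal Decomposition}

We state a simulation result in Theorem~\ref{thm:sim}, the general bound in Theorem~\ref{thm:main}, and its refinement in Theorem~\ref{thm:planar}. All proofs are deferred to the appendix.

It is convenient to work with the dual of $\PSD(G)$. Assign vectors $p_v$ in a Euclidean space of any dimension to the vertices, and record only the inner products that the pattern sees:
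\[
\Gram(G):=\big\{(\langle p_u,p_v\rangle)_{u=v\text{ or }uv\in E}\big\}.
\]
If $Q$ is a clique, then $\|\sum_{v\in Q}c_vp_v\|^2$ is a linear function on $\Gram(G)$. Setting it to zero enforces
\begin{equation}\label{eq:gate}
\sum_{v\in Q}c_vp_v=0.
\end{equation}
Thus an edge can act as a wire, and a triangle as a linear neuron with two inputs.

We write $F\sqsubseteq G$, and say that $G$ \emph{simulates} $F$, if $\Gram(F)$ is a linear image of the intersection of $\Gram(G)$ with a subspace. This relation is transitive, and it implies $b(F)\le b(G)$ by Lemma~\ref{lem:basic}.

\begin{theorem}\label{thm:sim}
There is an absolute constant $c_1$ such that every graph of treewidth $k\ge c_1$ simulates every graph with at most $k/\log^{c_1}k$ vertices and edges in total.
\end{theorem}

Simulating a complete graph would give a lower bound of only about $\sqrt k$. We instead simulate a network that evaluates a polynomial at many points. The squared norms of its outputs describe $\mathrm{SOS}_m$, and it needs only $O(m\log m)$ neurons. This gives our main result.

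\begin{theorem}\label{thm:main}
There is an absolute constant $c_2$ such that every graph $G$ of treewidth $k\ge c_2$ satisfies
\[
\frac{k}{\log^{c_2}k}\le b(G)\le k+1.
\]
In particular, $b$ is bounded on a family of graphs if and only if treewidth is bounded on it.
\end{theorem}

When the pattern has a grid minor of side proportional to its treewidth, no logarithms are lost.

\begin{theorem}\label{thm:planar}
If $G$ has a $g\times g$ grid minor, then $b(G)\ge\lfloor g/2\rfloor$. Every planar graph satisfies
\[
\frac{\tw(G)-7}{12}\le b(G)\le\tw(G)+1.
\]
For each fixed graph $J$, the graphs without a $J$ minor satisfy $b(G)=\Theta_J(\tw(G)+1)$.
\end{theorem}

\section{Examples}

We illustrate the results through two questions:
\begin{itemize}
\item[] \textbf{(Q1)} How much do they improve on clique minors?
\item[] \textbf{(Q2)} What do they say about layered networks?
\end{itemize}

\subsection{(Q1) Treewidth vs Clique Minors}

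For the $g\times g$ mesh, clique minors give a lower bound of at most four. Theorem~\ref{thm:planar} gives $\lfloor g/2\rfloor\le b\le g+1$. For a cubic expander on $n$ vertices, clique minors give at most $O(\sqrt n)$. Its treewidth is $\Theta(n)$, so Theorem~\ref{thm:main} gives $b\ge n/\log^{O(1)}n$.

\subsection{(Q2) Dense vs Convolutional Layers}

The pattern found in \cite{xue} for dense layers is chordal, so Lemmas~\ref{lem:chordal} and~\ref{lem:averkov} already determine its block size. Consider instead $d$ layers of $w$ neurons, each joined to the neurons at offsets $-1,0,1$ in the next layer. This pattern has no triangle. Contracting the offset-zero edges between layers $2j-1$ and $2j$ exposes a $w\times\lfloor d/2\rfloor$ grid. Sweeping across layers or across positions gives blocks of order at most $2\min(w,d)$. Hence $b=\Theta(\min(w,d))$.

\subsection{Discussion}

Our bounds concern exact reformulations of the whole cone, that is, those that use only the pattern. A particular matrix inequality may have further structure that permits smaller blocks. The exponent $c_2$ is large and has not been optimized. We do not decide whether $b(G)=\Theta(\tw(G)+1)$ for all graphs, or whether \eqref{eq:upper} is ever strict.

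\section{Conclusions}

No exact reformulation of a sparse semidefinite cone improves on the block size of chordal decomposition by more than a polylogarithmic factor. On planar patterns, the possible gain is at most a constant factor. The clique constraints that make a feedforward network decomposable also allow any pattern of large treewidth to carry a network whose outputs require a large block.

\begin{thebibliography}{99}
\bibitem{fukuda} M. Fukuda, M. Kojima, K. Murota, and K. Nakata, ``Exploiting sparsity in semidefinite programming via matrix completion I,'' \emph{SIAM J. Optim.}, 2001.
\bibitem{va} L. Vandenberghe and M. S. Andersen, ``Chordal graphs and semidefinite optimization,'' \emph{Found. Trends Optim.}, 2015.
\bibitem{zfp} Y. Zheng, G. Fantuzzi, and A. Papachristodoulou, ``Chordal and factor-width decompositions for scalable semidefinite and polynomial optimization,'' arXiv:2107.02379.
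\bibitem{xue} A. Xue, L. Lindemann, A. Robey, H. Hassani, G. J. Pappas, and R. Alur, ``Chordal sparsity for Lipschitz constant estimation of deep neural networks,'' arXiv:2204.00846.
\bibitem{scheiderer} C. Scheiderer, ``Second-order cone representation for convex sets in the plane,'' \emph{SIAM J. Appl. Algebra Geom.}, 2021.
\bibitem{gt} A. Griewank and Ph. L. Toint, ``On the existence of convex decompositions of partially separable functions,'' \emph{Math. Program.}, 1984.
\bibitem{agler} J. Agler, J. W. Helton, S. McCullough, and L. Rodman, ``Positive semidefinite matrices with a given sparsity pattern,'' \emph{Linear Algebra Appl.}, 1988.
\bibitem{pauli} P. Pauli, D. Gramlich, and F. Allg\"ower, ``Lipschitz constant estimation for general neural network architectures using control tools,'' arXiv:2405.01125.
\bibitem{fawzi} H. Fawzi, ``On representing the positive semidefinite cone using the second-order cone,'' \emph{Math. Program.}, 2019.
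\bibitem{averkov} G. Averkov, ``Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization,'' \emph{SIAM J. Appl. Algebra Geom.}, 2019.
\bibitem{saunderson} J. Saunderson, ``Limitations on the expressive power of convex cones without long chains of faces,'' \emph{SIAM J. Optim.}, 2020.
\bibitem{lv} M. Laurent and A. Varvitsiotis, ``A new graph parameter related to bounded rank positive semidefinite matrix completions,'' \emph{Math. Program.}, 2014.
\bibitem{marx} D. Marx, ``Can you beat treewidth?'' \emph{Theory Comput.}, 2010.
\bibitem{aboulker} P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, and J. Seif, ``Extension complexity of the correlation polytope,'' \emph{Oper. Res. Lett.}, 2019.
\bibitem{faenza} Y. Faenza, G. Mu\~noz, and S. Pokutta, ``New limits of treewidth-based tractability in optimization,'' \emph{Math. Program.}, 2022.
\bibitem{cdv} Y. Colin de Verdi\`ere, ``Multiplicities of eigenvalues and tree-width of graphs,'' \emph{J. Combin. Theory B}, 1998.
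\bibitem{andrews} M. Andrews, ``Approximation algorithms for the edge-disjoint paths problem via R\"acke decompositions,'' \emph{FOCS}, 2010.
\bibitem{ccgrid} C. Chekuri and J. Chuzhoy, ``Polynomial bounds for the grid-minor theorem,'' \emph{J. ACM}, 2016.
\bibitem{rz} S. Rao and S. Zhou, ``Edge disjoint paths in moderately connected graphs,'' \emph{SIAM J. Comput.}, 2010.
\bibitem{bfu} A. Broder, A. Frieze, and E. Upfal, ``Static and dynamic path selection on expander graphs: a random walk approach,'' \emph{Random Struct. Algorithms}, 1999.
\bibitem{ccsparse} C. Chekuri and J. Chuzhoy, ``Degree-3 treewidth sparsifiers,'' \emph{SODA}, 2015.
\bibitem{reed} B. Reed, ``Tree width and tangles: a new connectivity measure and some applications,'' \emph{Surveys in Combinatorics}, 1997.
\bibitem{ct} J. Chuzhoy and Z. Tan, ``Towards tight(er) bounds for the excluded grid theorem,'' \emph{J. Combin. Theory B}, 2021.
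\bibitem{msw} D. Marx, P. Seymour, and P. Wollan, ``Rooted grid minors,'' \emph{J. Combin. Theory B}, 2017.
\bibitem{ks} D. Karger and C. Stein, ``A new approach to the minimum cut problem,'' \emph{J. ACM}, 1996.
\bibitem{krv} R. Khandekar, S. Rao, and U. Vazirani, ``Graph partitioning using single commodity flows,'' \emph{J. ACM}, 2009.
\bibitem{cn} J. Chuzhoy and R. Nimavat, ``Large minors in expanders,'' arXiv:1901.09349.
\bibitem{rst} N. Robertson, P. Seymour, and R. Thomas, ``Quickly excluding a planar graph,'' \emph{J. Combin. Theory B}, 1994.
\bibitem{dh} E. Demaine and M. Hajiaghayi, ``Linearity of grid minors in treewidth with applications through bidimensionality,'' \emph{Combinatorica}, 2008.
\end{thebibliography}

\appendix

\subsection{Proof of Theorem \ref{thm:sim}}

A graph is \emph{subcubic} if its degrees are at most three. The \emph{branch sets} of a minor are the disjoint connected sets contracted to its vertices. We write $e(A,B)$ for the number of edges between $A$ and $B$. We use the following known results.

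\begin{itemize}
\item[(R1)] A graph of treewidth $k$ has a subcubic minor with $k^4\log^{O(1)}k$ vertices and treewidth at least $k/\log^{O(1)}k$ \cite{ccsparse}.
\item[(R2)] A graph of treewidth $k$ has a set $T$ of $\Omega(k)$ vertices in which any two disjoint subsets of equal size $j$ are joined by $j$ disjoint paths \cite{reed}.
\item[(R3)] For large $g$, treewidth at least $g^{10}$ forces a $g\times g$ grid minor \cite{ct}.
\item[(R4)] Consider a grid minor of side at least $10h^2$ and a vertex set $I$ with $1\le|I|\le h$. Suppose that no separation of order less than $|I|$ has $I$ on one side and all branch sets of a row on the other. Then, in some $h\times h$ subgrid, the first $|I|$ branch sets of the first row can be enlarged so that each contains a vertex of $I$, with the branch sets of the subgrid remaining disjoint and connected \cite{msw}.
\item[(R5)] A weighted $n$-vertex graph with minimum cut $\lambda>0$ has $O(n^{2j})$ cuts of weight at most $j\lambda$ \cite{ks}.
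\item[(R6)] On an even number $m$ of vertices, one can adaptively choose $O(\log^2m)$ bisections so that, whichever perfect matching across each is returned, their union has edge expansion at least $1/2$ \cite{krv}.
\item[(R7)] For an absolute constant $c$, an $m$-vertex graph with degrees at most $\Delta$ and edge expansion at least $\varepsilon\in(0,1)$ has as a minor every graph with at most $(\varepsilon/\Delta)^cm/(c\log m)$ vertices and edges \cite{cn}.
\end{itemize}

We also use three standard probabilistic facts.

\emph{Chernoff bounds.} A sum $Y$ of independent $[0,1]$-valued variables satisfies $\Pr(Y\le\mathbb EY/2)\le e^{-\mathbb EY/8}$, and $\Pr(Y\ge y)\le2^{-y}$ for $y\ge6\mathbb EY$.

\emph{Local lemma.} Finitely many events can all be avoided if each is mutually independent of all events outside a family that contains it and whose probabilities sum to at most $1/4$.

\emph{Cheeger inequalities.} Let $w$ be a symmetric stochastic matrix with diagonal entries at least $1/2$. If every set $U$ of at most half the states sends weight at least $\psi|U|$ to its complement, then the spectral gap is at least $\psi^2/2$. If the same bound holds for every subset of a set $R$, then the principal submatrix on $R$ has norm at most $1-\psi^2/2$.

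The proof has five steps, whose details are given in separate lemmas. Throughout, $k$ exceeds a sufficiently large absolute constant, and
\[
s:=\lceil\log^{13}k\rceil,\quad r:=s^{1000},\quad \kappa:=20r/s.
\]

\textbf{Step 1.} Every graph simulates its minors (Lemma~\ref{lem:basic}). At the cost of a constant factor in size, we may therefore assume that the graph $F$ to be simulated is subcubic and has no isolated vertex. By (R1) and (R2), we may also assume that $G$ is connected and subcubic, has at most $k^5$ vertices, and has a set $T$ of at least $k/\log^{O(1)}k$ \emph{terminals} with
\begin{equation}\label{eq:linked}
e(U,V\setminus U)\ge\min(|T\cap U|,|T\setminus U|)
\end{equation}
for all $U\subseteq V$. In particular, $|T|\ge2r$.

For bookkeeping, attach to each terminal a dangling edge, which has only one end, and identify the terminal with that edge. Let $\partial U$ be the set of edges, dangling or not, with exactly one end in $U$. It is nonempty whenever $U$ is.

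\textbf{Step 2.} Partition $V$ by Lemma~\ref{lem:cluster} with threshold $r$, and call the parts \emph{clusters}. The edges in $\partial C$ are the \emph{ports} of the cluster $C$. Let $N\le3k^5$ be the total number of ports. In the \emph{port graph}, two ports are adjacent if they belong to a common cluster.

\textbf{Step 3.} In Lemma~\ref{lem:switch}, we define when two ports \emph{conflict}. We show that a cluster can act as a clique on any set of its ports with few conflicts. This rests on Lemma~\ref{lem:grid}, which turns a grid into a clique.

\textbf{Step 4.} In Lemmas~\ref{lem:hubs}--\ref{lem:route}, we find a subdivision $F'$ of $F$ in which each edge is cut into at least three edges. Each vertex $v$ of $F'$ receives a port $z_v$. Each edge $a=uv$ receives an induced path $P_a$ from $z_u$ to $z_v$ in the port graph. If $a$ and $a'$ share no vertex, then no port of $P_a$ conflicts with a port of $P_{a'}$.

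\textbf{Step 5.} Let $Z$ be the set of ports on these paths. An induced path contains at most two ports of any cluster. Since $F'$ is subcubic and triangle-free, a family of pairwise intersecting edges has at most three members. So no cluster has seven pairwise conflicting ports in $Z$, and Lemma~\ref{lem:switch} gives a graph $\Gamma\sqsubseteq G$ with vertices $[e,C]$.

Let $V_a$ be the set of vertices $[e,C]$ with $e\in P_a\cap\partial C$. It is connected, and $V_a$ meets $V_{a'}$ exactly when $a$ and $a'$ share a vertex. For a vertex $v$ of $F$, let $B_v$ be the union of the $V_a$ over the edges of $F'$ at $v$. For an edge $uv$ of $F$, let $B_{uv}$ be the union of the $V_a$ along its subdivision, omitting the first and last edges.

All these sets are connected. The $B_v$ are pairwise disjoint, as are the $B_{uv}$. Among the former, $B_{uv}$ meets exactly $B_u$ and $B_v$. Choosing a shortest path from $B_u$ to $B_v$ inside each $B_{uv}$ exhibits $F$ as a minor of $\Gamma$. Hence $F\sqsubseteq G$. \hfill$\square$

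\subsection{Statement and proof of Lemma \ref{lem:basic}}

\begin{lemma}\label{lem:basic}
We have $b(G)=\sxd(\Gram(G))$. If $F\sqsubseteq G$, then $b(F)\le b(G)$. If $F$ is a minor of $G$, then $F\sqsubseteq G$.
\end{lemma}
\begin{proof}
The cone $\Gram(G)$ is a projection of the semidefinite cone that retains the diagonal, so it is closed. Under the trace pairing, it and $\PSD(G)$ are dual to each other.

Duality does not increase $\sxd$ \cite{averkov,scheiderer}. Indeed, write $\mathcal K=\pi(\{X\in\mathcal Q:\mathcal AX=c\})$, with $\mathcal Q$ a product of semidefinite cones. After passing to a face of $\mathcal Q$, the system is strictly feasible. By conic duality, $y\in\mathcal K^*$ if and only if $\pi^*y-\mathcal A^*\mu\in\mathcal Q$ and $\langle c,\mu\rangle\ge0$ for some $\mu$. This proves the first claim.

The second follows because sections and linear images do not increase $\sxd$. For the third, deletions are projections, and an edge $uv$ is contracted by imposing $p_u=p_v$ through \eqref{eq:gate}.
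\end{proof}

\subsection{Statement and proof of Lemma \ref{lem:grid}}

\begin{lemma}\label{lem:grid}
Suppose that $G$ is the union of a graph $G_0$ and a $2m\times2m$ grid, whose common vertices are the first $m$ vertices of the first row. Then $G$ simulates the graph obtained from $G_0$ by making these $m$ vertices a clique.
\end{lemma}
\begin{proof}
For $0\le l<m$ and $1\le i\le m-l$, contract the two vertices in row $m+1+l$ and columns $2i+l-1$, $2i+l$ to a vertex $(l,i)$. Join the $i$th common vertex to $(0,i)$ by going down to row $m+1-i$, right to column $2i-1$, and down to row $m+1$. These paths are disjoint, and we contract them too.

For $l\ge1$, the vertices $(l,i)$, $(l-1,i)$ and $(l-1,i+1)$ now form a triangle. Use \eqref{eq:gate} to impose $p_{l,i}=p_{l-1,i}+p_{l-1,i+1}$. Every assignment of vectors to $G_0$ has exactly one extension satisfying these relations, namely
\[
p_{l,i}=\sum_{j=0}^l\binom lj p_{0,i+j}.
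\]
For $l\ge1$, the recorded number $\|p_{l,i}\|^2$ equals $2\langle p_{0,i},p_{0,i+l}\rangle$ plus a fixed combination of inner products with a smaller index gap. By induction on $l$, every $\langle p_{0,i},p_{0,j}\rangle$ is a fixed linear function of the recorded numbers. Together with the entries on $G_0$, these functions give the required linear map.
\end{proof}

\subsection{Statement and proof of Lemma \ref{lem:cluster}}

Put $\alpha:=1/(9\log r)$.

\begin{lemma}\label{lem:cluster}
For a threshold $4\le t\le r$, every subset of $V$ has a partition into connected parts $P$ with $|\partial P|\le t$ such that:
\begin{itemize}
\item[(a)] for every bipartition $(A,B)$ of a part $P$,
\[
e(A,B)\ge\alpha\min(|\partial A\cap\partial P|,|\partial B\cap\partial P|);
\]
\item[(b)] every union $U$ of parts with $|\partial U|\le t$ satisfies $\sum_{P\subseteq U}|\partial P|\le2|\partial U|$.
\end{itemize}
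\end{lemma}
\begin{proof}
Let $\eta:=1/\log t$ and $f(x):=x^{1+\eta}$. Then $x\le f(x)\le2x$ for integers $0\le x\le t$, and $f'\le3$ on $[0,t]$. Consider all partitions with $|\partial P|\le t$ for every part, such as the partition into singletons. Choose one minimizing $\sum_Pf(|\partial P|)$ and, subject to that, with the most parts.

The parts are connected because $f$ is superadditive. Comparing with the partition in which $U$ is merged gives (b).

For (a), let $x\le y$ be the two counts and let $e:=e(A,B)$. We may assume $e<x$. Splitting $P$ is then admissible, so
\[
f(x+y)\le f(x+e)+f(y+e)\le f(x)+f(y)+6e.
\]
On the other hand,
\[
f(x+y)-f(x)-f(y)\ge x\big((2x)^\eta-x^\eta\big)\ge x\eta\ln2.
\]
Hence $e\ge x\eta/9\ge\alpha x$.
\end{proof}

\subsection{Statement and proof of Lemma \ref{lem:switch}}

\begin{lemma}\label{lem:switch}
There is a reflexive and symmetric conflict relation, in which each port conflicts with at most $\kappa$ ports, with the following property. Let $Z$ be a set of ports such that no cluster has seven pairwise conflicting ports in $Z$. Then there is a graph $\Gamma\sqsubseteq G$ with a vertex $[e,C]$ for each cluster $C$ and each $e\in Z\cap\partial C$, such that:
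\begin{itemize}
\item vertices belonging to different clusters are distinct;
\item $[e,C]$ and $[e,C']$ are adjacent if $e$ joins $C$ to $C'$;
\item $[e,C]$ and $[f,C]$ are equal or adjacent, and they are equal only if $e$ and $f$ conflict.
\end{itemize}
\end{lemma}
\begin{proof}
If $|\partial C|\le\sqrt r$, let all ports of $C$ conflict, and contract $C$ to one vertex. Now fix a cluster with $d:=|\partial C|>\sqrt r$. Partition it by Lemma~\ref{lem:cluster} with threshold $t:=s^2$, and call the parts \emph{cells}. Call a connected subset of $C$ \emph{heavy} if it meets more than $3t$ cells.

\emph{Small separators.} Let $Y\subseteq C$ with $|Y|\le s$. Any union of components of $C-Y$ sends at most $3s$ edges to the rest of $C$. By Lemma~\ref{lem:cluster}(a), if it carries at most $d/2$ ports, then it carries at most $3s/\alpha$. The set $Y$ carries at most $4s$ ports. Hence some component carries more than $d/2$ ports, since otherwise we could collect components carrying between $d/3$ and $d/2$ ports in total. Call this component $M(Y)$.

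The set $A:=C\setminus M(Y)$ satisfies $|\partial A|\le6s/\alpha$ and splits at most $3s$ cells. Move each split cell $P$ entirely to the side that carries the majority of $\partial P$. By Lemma~\ref{lem:cluster}(a) for the cells, this turns $A$ into a union $U$ of cells with
\[
|\partial U|\le(1+1/\alpha)|\partial A|\le t.
\]
By Lemma~\ref{lem:cluster}(b), $U$ has at most $2t$ cells. So $A$ meets at most $2t+3s\le3t$ cells. Consequently, \emph{every heavy set meets $M(Y)$, and lies inside $M(Y)$ if it avoids $Y$}.

\emph{The conflict relation.} Contracting the cells gives a connected \emph{cell graph} with degrees at most $t$ and at least $d/t>3t$ vertices. From a rooted spanning tree, repeatedly remove a minimal subtree of descendants with more than $3t$ vertices. Merge any remainder with an adjacent piece. This partitions $C$ into heavy \emph{groups}, each with at most $4t^2$ cells and at most $4t^3$ boundary edges.

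Measure the distance between ports of $C$ in the graph obtained by contracting the groups. Also divide $\partial C$ into $\lfloor s/6\rfloor$ bins of size at most $7r/s$. Two ports of $C$ conflict if they share a bin or are at distance at most $60$. At most $2(4t^3)^{61}\le\sqrt r$ ports lie within that distance of a given port. Each port belongs to at most two clusters, so the bound $\kappa$ follows.

Assume that $Z\cap\partial C$ is nonempty, as otherwise we delete $C$. It has at most six ports per bin, hence at most $s$ in total. Join two of its ports if their distance is at most $10$, and call the resulting components \emph{classes}. Seven ports connected in this way would conflict pairwise. So each class has at most six ports, and these conflict pairwise. Let $Z_j\subseteq C$ be the set of ends of the ports in class $j$.

\emph{Choosing roots.} Call a set $I\subseteq C$ of size at most $s$ \emph{free} if $M(Y)$ meets $I$ whenever $|Y|<|I|$. Singletons are free. Subsets of free sets are free, because the omitted vertices can be added to $Y$. Choose a maximal free subset $I_j$ of each $Z_j$. We claim that $I:=\bigcup_jI_j$ is free.

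Suppose that $|Y|<|I|$ and that $M(Y)$ avoids $I$. Let $D$ be a component of the subgraph induced on $C\setminus M(Y)$. Every vertex of $D$ with a neighbor in $C\setminus D$ lies in $Y$. Hence $M(Y\cap D)$ avoids $D$. If $D$ meets at most one $I_j$, then freeness gives $|Y\cap D|\ge|I\cap D|$.

Otherwise, for each $I_j$ that it meets, the connected set $D$ meets groups at distances $0,1,\dots,5$ from $Z_j$. These groups are different for different $j$, since distinct classes are more than $10$ apart. Each group is heavy, so it leaves $D$ and contains a vertex of $Y\cap D$. As $|I_j|\le6$, we again have $|Y\cap D|\ge|I\cap D|$. Summing over $D$ contradicts $|Y|<|I|$ and proves the claim.

\emph{Finding a grid.} Let $k'$ be the treewidth of the cell graph. Some $k'+1$ or fewer cells separate it into components with at most $d/2$ ports each. If $t(k'+1)<d/4$, then some union of these components carries between $d/4$ and $d/2$ ports, and Lemma~\ref{lem:cluster}(a) gives $t(k'+1)\ge\alpha d/4$. In either case $k'\ge s^{497}$.

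Put $h:=4t$. By (R3), $C$ has a grid minor of side $10h^2$ whose branch sets are unions of cells. Its rows are heavy and $I$ is free, so (R4) applies. We obtain an $h\times h$ grid minor, with heavy rows and columns, in which each of the first $|I|$ columns has one vertex of $I$ in its top branch set. For $v\in I$, let $R_v$ be the union of the top seven branch sets of its column. Call rows $8,\dots,h$ the \emph{lower grid}.

\emph{Attaching the other ports.} Let $z\in Z_j\setminus I_j$. By maximality, there is a set $Y_z$ with $|Y_z|\le|I_j|\le6$ such that $M(Y_z)$ avoids $I_j\cup\{z\}$. One of the first seven rows avoids $Y_z$ and so lies in $M(Y_z)$. Thus each connected set $R_v$ with $v\in I_j$ meets both $M(Y_z)$ and its complement, and must contain a vertex of $Y_z$. Counting gives
\[
Y_z\subseteq\bigcup_{v\in I_j}R_v.
\]
It follows that the lower grid and the columns of $I\setminus I_j$ lie in $M(Y_z)$.

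If $z\notin Y_z$, let $K_z$ be its component in $C-Y_z$. It has a neighbor in $Y_z$, and it avoids the lower grid and the columns of $I\setminus I_j$. If $z$ and $z'$ come from different classes, then $K_z$ avoids $Y_{z'}$ and $K_{z'}$ avoids $Y_z$. Were these two components to meet, they would therefore coincide. Their neighbors would then lie in $Y_z\cap Y_{z'}=\emptyset$, which is impossible.

We can thus distribute the vertices of the $K_z$ among the $R_v$ of their own class, keeping the $R_v$ connected, disjoint, and outside the lower grid. Afterwards, every vertex of $Z_j$ lies in some $R_v$ with $v\in I_j$.

Contract the branch sets of the lower grid, and contract each $R_v$ into the eighth-row vertex of its column. Let $[e,C]$ be the vertex containing the end of $e$. Do this in every cluster with $d>\sqrt r$, and keep only the lower grids and the edges of $Z$ between clusters. Applying Lemma~\ref{lem:grid} to each grid in turn, with $m=|I|\le(h-7)/2$, gives $\Gamma$. Two ports at such a cluster share a vertex only if they are in the same class, in which case they conflict.
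\end{proof}

\subsection{Statement and proof of Lemma \ref{lem:hubs}}

We next construct a weighted multigraph $H$, with loops allowed. Its vertices are disjoint sets of ports, called \emph{hubs}. Its edges are called \emph{links} and have total weight $N$. Each terminal is assigned to a hub.

Each link comes with a randomized rule that, given one port in the hub at each end, produces a walk between them in the port graph. We call this walk its \emph{route}. Let $\gamma(a,a')$ be the probability that some port on the route of $a$ conflicts with some port on the route of $a'$. Here the four end ports are uniform in their hubs, and all choices are independent.

A \emph{test set} $D$ is either the set of links crossing a nontrivial cut of $H$, or the set of loops at one hub. For a cut, $T_D$ is the set of terminals on a side with at most half of them. For the loops at a hub, $T_D$ is the set of terminals assigned to that hub. Put $c_0:=1/72$.

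\begin{lemma}\label{lem:hubs}
One can choose $H$, with link weights $w$, and a number $K=\Theta(\kappa\log^9k)$ such that
\begin{align}
w(D)&\ge c_0\max(r,|T_D|)&&\text{for all test sets }D,\label{eq:test}\\
\sum_{a'}w(a')\gamma(a,a')&\le K&&\text{for all links }a.\label{eq:load}
\end{align}
\end{lemma}
\begin{proof}
For distinct ports $e,f$, let $w(e,f)$ be the sum of $1/(4|\partial C|)$ over their common clusters. The row sums are at most $1/2$. Fill in the diagonal to make $w$ stochastic. Let $\delta(S)$ be the weight from a set $S$ of ports to its complement.

\emph{Expansion.} We first show that, if $|S\cap T|\le|T|/2$, then
\begin{equation}\label{eq:expand}
\delta(S)\ge c_0\max\big(|S\cap T|,\min(r,|S|)\big).
\end{equation}
Let $\mu:=\sum_C\min(|\partial C\cap S|,|\partial C\setminus S|)$, so that $\delta(S)\ge\mu/8$. Let $U$ be the union of the clusters with at least half of their ports in $S$.

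Each edge between $U$ and $V\setminus U$ is in the minority at one of its ends, so there are at most $\mu$ such edges. Likewise, the number of terminals in $U$ differs from $|S\cap T|$ by at most $\mu$. Now \eqref{eq:linked} gives $|S\cap T|\le2\mu$, and hence $|\partial U|\le4\mu$. If $4\mu\le r$, then the clusters in $U$ have at most $8\mu$ ports by Lemma~\ref{lem:cluster}(b). Every other port of $S$ is in a minority, so $|S|\le9\mu$. This proves \eqref{eq:expand}.

\emph{Hubs.} Let $\psi:=c_0/(4\log N)$. Call a set of ports \emph{expanding} if each bipartition $(A,B)$ of it has weight at least $\psi\min(|A|,|B|)$ from $A$ to $B$. Take as hubs a maximal family of disjoint expanding sets of size at least $r$.

Let $S$ be any set of ports outside the hubs. Split it recursively along violating bipartitions until all pieces are expanding. Charging each split to its smaller side shows that the total weight cut is at most $\psi|S|\log N=c_0|S|/4$. By maximality, each piece has fewer than $r\le|T|/2$ ports. Summing \eqref{eq:expand} over the pieces gives
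\[
\delta(S)\ge c_0|S|/2.
\]
In particular, there is at least one hub.

\emph{Routes.} By the Cheeger inequalities, there is $\ell=\Theta(\log^3k)$ with two properties. First, the walk with transition matrix $w$ reaches a hub within $\ell$ steps, except with probability $N^{-2}$. Second, for the walk restricted to a hub $X$, which stays put instead of leaving, all $\ell$-step transition probabilities are at least $1/(2|X|)$.

Start an independent walk at every port, and stop it on reaching a hub or after $\ell$ steps. As $w$ is doubly stochastic, each port is visited by at most $\ell+1$ walks in expectation. By the Chernoff bound, we can fix an outcome $(Q_e)_e$ in which all walks reach hubs and each port lies on at most $7\ell$ walks. Assign $e$ to the hub $\rho(e)$ where $Q_e$ ends.

A \emph{leg} from $e$ to $z\in\rho(e)$ consists of $Q_e$, followed by an $\ell$-step walk in $\rho(e)$ conditioned to end at $z$. When $z$ is uniform, the law of the second part is at most twice the unconditioned law. So, if one leg is drawn from every port, the expected number that visit a given port is at most $7\ell+14\ell(\ell+1)\le30\ell^2$.

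The links are the ordered pairs $(e,f)$ with $w(e,f)>0$, including those with $e=f$. Such a link joins $\rho(e)$ to $\rho(f)$ and has weight $w(e,f)$. Its route is formed from a leg from $e$ and a leg from $f$. A route has at most $4\ell+2$ ports, so \eqref{eq:load} holds with $K:=60\ell^2(4\ell+2)\kappa$.

Each hub has at least $r$ ports assigned to it. For a cut, \eqref{eq:test} follows by applying \eqref{eq:expand} to the ports assigned to the side containing $T_D$. For the loops at $X$, it follows because the links $(e,e)$ with $\rho(e)=X$ have total weight at least $|\rho^{-1}(X)|/2$.
\end{proof}

\subsection{Statement and proof of Lemma \ref{lem:sample}}

Let $\Delta=\Theta(\log^2k)$ bound the number of rounds in (R6) for all $m\le N$.

\begin{lemma}\label{lem:sample}
There are a list of links $(a_i)$, each with one of $\Delta$ colors, and a set $T'\subseteq T$ of even size at least $k/\log^{O(1)}k$, such that:
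\begin{itemize}
\item[(a)] $\sum_{j\ne i}\gamma(a_i,a_j)\le1/50$ for every $i$;
\item[(b)] every test set $D$ contains at least $|T'\cap T_D|$ entries of each color.
\end{itemize}
\end{lemma}
\begin{proof}
Draw $M:=\lfloor10^{-5}N/K\rfloor$ links independently with probabilities $w/N$, and put $p:=M/N$. Then $pr/\Delta=\Theta(\log^2k)$. Call draw $i$ \emph{good} if both $\sum_{j<i}\gamma(a_i,a_j)$ and $\sum_{j>i}\gamma(a_i,a_j)$ are at most $1/100$. Our list consists of the good draws, so (a) holds.

Fix a test set $D$. Each of the following estimates fails with probability $\exp(-\Omega(pw(D)/\Delta))$, by the Chernoff bounds.

At least $pw(D)/2$ draws lie in $D$. Next, consider
\[
\sum_{j=1}^M\ \sum_{a\in D}w(a)\gamma(a_j,a).
\]
By \eqref{eq:load} and the symmetry of $\gamma$, this is a sum of $M$ independent terms in $[0,K]$, with mean at most $pKw(D)$. It is therefore at most $10^{-4}w(D)$.

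As long as the partial sum over $j<i$ obeys this bound, the links $a\in D$ with $\sum_{j<i}\gamma(a_j,a)>1/100$ have weight at most $w(D)/100$. The number of draws that hit such a link during this time is dominated by a binomial variable of mean $pw(D)/100$. Hence it is at most $0.06\,pw(D)$. The same argument applies to the draws in reverse order. So $D$ contains at least $pw(D)/3$ good draws.

Color the draws uniformly and independently. Then $D$ contains at least $pw(D)/(6\Delta)$ good draws of each color. Put each terminal in $T'$ independently with probability $q:=c_0p/(36\Delta)$. By \eqref{eq:test}, the mean of $|T'\cap T_D|$ is at most $pw(D)/(36\Delta)$, so $|T'\cap T_D|\le pw(D)/(6\Delta)$.

It remains to take a union bound. There are at most $N$ test sets of loops. By \eqref{eq:test} and (R5), there are $O(N^{2j+2})$ cuts with weight in $[jc_0r,(j+1)c_0r)$, and none for $j=0$. Since $pr/\Delta=\Theta(\log^2k)$ and $\log N=O(\log k)$, the total failure probability tends to zero. With probability tending to one, we also have $|T'|\ge q|T|/2\ge k/\log^{O(1)}k$. Remove one terminal if $|T'|$ is odd.
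\end{proof}

\subsection{Statement and proof of Lemma \ref{lem:route}}

\begin{lemma}\label{lem:route}
For a sufficiently large absolute constant $c$, every subcubic graph $F$ with at most $k/\log^ck$ vertices has a subdivision $F'$, ports $z_v$ and paths $P_a$ as described in Step 4.
\end{lemma}
\begin{proof}
Play the game of (R6) on $T'$. In round $i$, give each terminal on one side of the bisection a unit of supply at its hub, and each terminal on the other side a unit of demand. Give unit capacity to each entry of color $i$ in the list of Lemma~\ref{lem:sample}.

The net demand across a cut $D$ is at most $|T'\cap T_D|$. By Lemma~\ref{lem:sample}(b) and the integral max-flow min-cut theorem, the two sides can be matched along paths in $H$ that use distinct entries. If a matched pair lies in one hub, assign it a loop of color $i$ at that hub. Part (b) also provides enough distinct loops.

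Merging parallel edges in the union of the matchings gives a graph on $T'$ with degrees at most $\Delta$ and edge expansion at least $1/(2\Delta)$. Subdivide each edge of $F$ twice. By (R7), the result is a minor of this expander. As it is subcubic, the expander contains a subdivision of it.

Now subdivide each edge of that subdivision according to its assigned walk in $H$, creating a new vertex at each intermediate visit to a hub. We obtain a subdivision $F'$ of $F$. Its vertices are assigned to hubs, and its edges are assigned to distinct list entries with the corresponding ends.

Choose each $z_v$ uniformly and independently in the hub of $v$. For each edge $uv$, draw a route from $z_u$ to $z_v$ with fresh randomness. For two edges with no common vertex, the routes are independent. The event that they conflict has probability $\gamma(a_i,a_j)$, where $a_i,a_j$ are their entries.

At most ten edges of $F'$ touch the four ends of these two edges. The event is mutually independent of all conflict events involving none of those ten edges. By Lemma~\ref{lem:sample}(a), the probabilities of the events that do involve one of them sum to at most $10/50<1/4$. The local lemma gives an outcome with no conflict event. Finally, shorten each route to an induced path with the same ends, using only its own ports.
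\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The upper bound is \eqref{eq:upper}. For the lower bound, let $m$ be a power of two, and consider the linear map
\[
y_l=\sum_{j=0}^{m-1}p_j\cos\frac{\pi jl}{2m},\qquad 0\le l<2m.
\]
Its outputs are real parts of a discrete Fourier transform of length $4m$. Separating real and imaginary parts in the fast Fourier transform computes it with $O(m\log m)$ neurons, each a real linear combination of at most two earlier values. Let $F_m$ have one vertex for each input and each neuron, and make each neuron a clique with its inputs. Then $F_m$ has $O(m\log m)$ vertices and edges.

Impose all neuron equations on $\Gram(F_m)$ through \eqref{eq:gate}. The input vectors $p_j$ remain arbitrary, and they determine all other vectors. Let $\mathsf T_j$ be the Chebyshev polynomials, and put $x_l:=\cos(\pi l/(2m))$. The recorded squared norms of the outputs are
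\[
\|y_l\|^2=\Big\|\sum_{j=0}^{m-1}p_j\mathsf T_j(x_l)\Big\|^2.
\]
As the inputs vary, the polynomial $\|\sum_jp_j\mathsf T_j(x)\|^2$ ranges over exactly $\mathrm{SOS}_m$. It has degree at most $2m-2$, so it depends linearly on its values at the $2m$ distinct points $x_l$. Thus $\mathrm{SOS}_m$ is a linear image of a section of $\Gram(F_m)$. Lemmas~\ref{lem:averkov} and~\ref{lem:basic} give $b(F_m)\ge m$.

By Theorem~\ref{thm:sim}, $G$ simulates $F_m$ for some power of two $m=\Omega(k/\log^{c_1+1}k)$. Hence $b(G)\ge m$, which proves the claim for sufficiently large $c_2$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:planar}}

Let $m:=\lfloor g/2\rfloor$. By Lemmas~\ref{lem:basic} and~\ref{lem:grid}, a graph with a $g\times g$ grid minor simulates the complete graph on $m$ vertices. Lemma~\ref{lem:averkov} gives $b(G)\ge m$.

In particular, no graph $G$ has a grid minor of side $2b(G)+2$. A planar graph without a $g\times g$ grid minor has treewidth at most $6g-5$ \cite{rst}, so $\tw(G)\le12b(G)+7$. A graph with neither a $J$ minor nor a $g\times g$ grid minor has treewidth $O_J(g)$ \cite{dh}, so $\tw(G)=O_J(b(G))$. The upper bounds follow from \eqref{eq:upper}. \hfill$\square$

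\end{document}
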